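# Learning from Conjunctive Supervision on Smoothed Sentences: A Quasi-Polynomial Algorithm, Nearly Optimal under LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

When supervision is a deterministic function of latent variables, inferring those variables can be intractable. Must learning be intractable too? We answer this question for conjunctive semantic parsing, where each word selects a random predicate from a known list and only the intersection of the predicates is observed. We assume that the model is well specified and that sentences are smoothed: they come from an arbitrary distribution, after which each word is dropped with a known probability $\alpha$. Let $M$ bound the problem dimensions and $1/\alpha$. We give a convex, inference-free procedure that learns the model to constant total variation error using $M^{O(\log M)}$ time and examples, for all predicates and all lexicons. If learning parity with noise (LPN), at low noise, is quasi-polynomially hard, then every learner needs time $M^{\Omega(\log M/\log\log M)}$, whatever its hypothesis class. If it is subexponentially hard, then approximate posterior inference in the same class needs time $2^{M^{\Omega(1)}}$, even on average and with the true parameters known.

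## 1 Introduction

Suppose that we want to learn what words mean by seeing what phrases refer to. We are given a phrase $x$, such as *small brown dog*, and the set $y$ of objects it picks out. Each word contributes a latent predicate, and $y$ is their intersection. The model could hardly be simpler, since the words act independently. Yet finding any predicates that explain $y$ is an instance of set cover, and the likelihood gradient averages over all such explanations.

This task is a running example of Steinhardt and Liang [15], who proposed to *relax* supervision of this kind. They replace hard constraints by penalties, show that the joint optimum over model and penalties is consistent, and restrict the parameters to a region where inference is cheap. Their analysis does not guarantee that learning inside this region reaches the true model. The question behind their work thus remains: when supervision makes inference intractable, how much computation does learning require?

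We determine the answer for conjunctive supervision on smoothed sentences, up to a $\log\log$ factor in the exponent and under a standard cryptographic assumption. With $M$ bounding the dimensions and the inverse smoothing rate, we show the following.

- **Learning takes time $M^{O(\log M)}$** (Theorem 3.4). The predicates must be known and the model well specified. We need no assumption on how predicates overlap, on identifiability, on the entropy of the lexicon, or on initialization.
- **Learning needs time $M^{\Omega(\log M/\log\log M)}$** if low-noise LPN is quasi-polynomially hard (Corollary 4.2). This applies to every method, even when a single example identifies the model statistically.
- **Inference needs time $2^{M^{\Omega(1)}}$** if low-noise LPN is subexponentially hard (Proposition 4.5).

Under these assumptions, relaxing the supervision makes learning far cheaper than inference, but no relaxation makes it polynomial.

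## 2 Framework

There are $N$ objects and $m\ge2$ known predicates $Q_1,\dots,Q_m\subseteq[N]$. A *lexicon* $\theta$ assigns to each word $w\in[V]$ a distribution $\theta_w$ over predicates. Given a sentence $x$ of at most $L$ words, we draw $z_i\sim\theta_{x_i}$ independently and observe $y=\bigcap_i z_i$. Write $\mu*\mu'$ for the law of the intersection of independent sets, extended bilinearly to signed measures. Then
$$p_\theta(\cdot\mid x)=\theta_{x_1}*\theta_{x_2}*\cdots .$$
Training examples $(x,y)$ are i.i.d., with $y\sim p_{\theta^*}(\cdot\mid x)$. The *error* of a learned lexicon $\hat\theta$ is
$$\mathbb E\,\mathrm{TV}\big(p_{\hat\theta}(\cdot\mid x),\,p_{\theta^*}(\cdot\mid x)\big),$$
where the expectation covers training and a fresh sentence. We use $\log$ for the base-2 logarithm.

**Definition 2.1.** For $\alpha\in(0,1/2]$, a sentence distribution is *$\alpha$-smooth* if $x$ is obtained from an arbitrarily distributed, unobserved sentence $x^\circ$ of at most $L$ words by dropping each position independently with probability $\alpha$. The *size* of the problem is $M=\max(N,m,V,L,1/\alpha)$.

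The denotation is generated after words are dropped. Sentences of i.i.d. words with binomial length are smooth, for example. Every sentence distribution is within total variation $\alpha L$ of an $\alpha$-smooth one. Some condition is needed if the learner is to output a lexicon:

**Proposition 2.2.** *Without smoothing, learning a lexicon with error at most $1/4$ is NP-hard under randomized reductions.*

**Relaxing the supervision.** As in [15], we break $y$ into simpler projections. Ours are the containment tests $\mathbb I[S\subseteq y]$ for $S$ in
$$\mathcal S=\{S\subseteq[N]:1\le|S|\le r\},\qquad r=\lfloor\log m\rfloor .$$
For a signed measure $h$ on sets, define $h[S]=h(\{Z:Z\supseteq S\})$. Each test has a probability that requires no inference:
$$\mathbb P_\theta[S\subseteq y\mid x]=\prod_i\theta_{x_i}[S].\tag{1}$$
Tests of size $r$ are enough to control one word.

**Lemma 2.3.** *Let $h$ be a signed measure with fewer than $2^{r+1}$ atoms on the subsets of a set of at most $N$ elements. If $|h[S]|\le\tau$ whenever $|S|\le r$, then $\|h\|_1\le(4N+1)^r\tau$.*

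The law of $y$ can have exponentially many atoms, so the lemma cannot be applied to it directly. We will apply it to one word at a time, on the random set of objects that the other words leave behind.

## 3 Learning without Inference

The algorithm has two convex stages. The first fits each test separately, and the second assembles the fits into a lexicon. For $u,v\in[0,1]^V$, define
$$F_u(x)=\prod_iu_{x_i},\qquad G_u(x)=\prod_i\big(\alpha+(1-\alpha)u_{x_i}\big),\qquad \Delta_{u,v}(x)=\max_i|u_{x_i}-v_{x_i}|.$$
We write $\theta[S]$ for the vector $(\theta_w[S])_w$.

### 3.1 Fitting the relaxed supervision

By (1), each test follows a log-linear model. We fit it with the loss $F_u(x)-\mathbb I[S\subseteq y]\ln F_u(x)$, which is convex in $\ln u$.

**Lemma 3.1.** *For any $S$ and $\eta\in(0,1)$, stochastic gradient descent finds, in time $\mathrm{poly}(V,L,N,1/\eta)$, a vector $u^S\in[0,1]^V$ with $\mathbb E|F_{u^S}(x)-F_{\theta^*[S]}(x)|\le\eta$.*

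### 3.2 Isolating single words

Smoothing turns accuracy on products into accuracy on their factors.

**Lemma 3.2.** *If $x$ is $\alpha$-smooth, then for all $u,v\in[0,1]^V$,*
$$\mathbb E[G_v(x)\Delta_{u,v}(x)]\le\Big(\frac2\alpha\,\mathbb E|F_u(x)-F_v(x)|\Big)^{1/3}.$$

The bound says nothing when $G_{\theta^*[S]}(x)$ is tiny. In that case many words may exclude $S$, and we cannot tell which ones do. Our lexicon must still exclude $S$, which is a non-convex constraint. The next lemma shows that for minimal such sets, other than singletons, the constraint takes care of itself.

**Lemma 3.3.** *Let $p,q$ be distributions on sets, and let $|S|=s\ge1$. If $|p[S']-q[S']|\le\tau$ for every proper subset $S'$ of $S$, then*
$$q[S]\le\delta+(1-\delta)\,p[S]+2^s\tau,\qquad \delta=2^{1-s}.$$

Thus overestimating $p[S]$ is essentially no worse than dropping the word with probability $2^{1-s}$. This decays fast enough in $s$ to permit a union bound over the $N^s$ choices of $S$.

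### 3.3 Recovering a lexicon

Given a target error $\varepsilon\in(0,1)$, set
$$\omega=\frac{\varepsilon}{100NL},\qquad T=\Big(2+\frac r{\log(1/\alpha)}\Big)\log\frac1\omega,\qquad\gamma=\frac{\alpha^T}2 .$$
The second stage runs stochastic gradient descent over lexicons, on fresh sentences, with the convex loss
$$J(\theta;x)=\sum_{S\in\mathcal S}G_{u^S}(x)\,\Delta_{\theta[S],u^S}(x)+\sum_{|S|=1}\mathbb I[G_{u^S}(x)<\gamma]\Big(T-\sum_i(1-\theta_{x_i}[S])\Big)_+ .\tag{2}$$
The first sum matches the fits where they are reliable. The second handles singletons by a fractional covering penalty.

**Theorem 3.4.** *For any known predicates, any lexicon $\theta^*$, and any $\alpha$-smooth sentence distribution with $\alpha$ known, the two stages output a lexicon with error at most $\varepsilon$. The time and number of examples are at most*
$$\mathrm{poly}(V)\cdot(2NL/\varepsilon)^{O(\log(m/\alpha))}.$$
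*For $\varepsilon\ge1/M$, this is $M^{O(\log M)}$.*

## 4 Limits on Efficient Learning

We now allow arbitrary learners. A *predictor* is a randomized circuit that receives training examples and a fresh sentence $x$, and outputs a set. Its error is the expected total variation distance between its output law and $p_{\theta^*}(\cdot\mid x)$. Any learner whose hypotheses can be sampled efficiently yields a predictor.

Let $A\in\mathbb F_2^{(2n+1)\times n}$ and $\mathbf s\in\mathbb F_2^n$ be uniform, and let $\mathbf e$ have i.i.d. Bernoulli entries of mean $\nu=1/(4\sqrt n)$. We say that $\mathrm{LPN}_n$ is *$t$-hard* if no circuit of size $t$ distinguishes $(A,A\mathbf s+\mathbf e)$ from uniform with advantage above $1/t$. This is the low-noise regime of Alekhnovich [1]. It is commonly conjectured to be $2^{n^{\Omega(1)}}$-hard.

**Theorem 4.1.** *Let $n$ be sufficiently large and $\log n/\log\log n\le K\le\sqrt n$. Suppose $\mathrm{LPN}_n$ is $n^{2K}$-hard. Then there is an $\alpha$-smooth problem with $\alpha=n^{-4}$ and size $M\le(\log n)^{O(K)}$, together with lexicons $\theta^0,\theta^1$, such that:*

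1. *with unbounded computation, one example determines which lexicon is in use, with probability at least $0.99$;*
2. *no predictor of size $n^{K/2}$ has error at most $1/4$ under both lexicons.*

Taking $K=\lceil\log n/\log\log n\rceil$ makes $M$ polynomial in $n$, and gives:

**Corollary 4.2.** *If $\mathrm{LPN}_n$ is $n^{\log n}$-hard for all large $n$, then learning smooth problems of size $M$ to error $1/4$ requires time $M^{\Omega(\log M/\log\log M)}$.*

The construction has two ingredients.

### 4.1 Hiding a word

We first build a context in which two different meanings become almost indistinguishable. What matters is that the leakage is exponentially small in the number of predicates those meanings use.

**Lemma 4.3.** *For each integer $c\ge2$ there is a universe of at most $4^c$ objects with the following structure. There are distributions $\zeta_0,\zeta_1$, each on at most $2c$ sets, and a random set $W$ with at most $4^c$ values that determines a bit $\beta$. For $Z_a\sim\zeta_a$ independent of $W$:*

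1. *the laws of $Z_0\cap W$ and $Z_1\cap W$ are within total variation $2^{-c}$;*
2. *the mean of $(-1)^\beta\,\mathbb I[Z_a\cap W\ne\emptyset]$ is at least $1/(2c)$ larger for $a=1$ than for $a=0$.*

A word can split a secret bit into $K$ shares and place each in its own copy of this context. It then needs only $O(c)^K$ predicates, and leaks only $2^{-cK}$. An observer who also knows the bits $\beta$ sees a signal of size $O(c)^{-K}$. Our plan is to put encryptions of those bits in the denotation.

### 4.2 Computing with intersections

To do so, we make independent words compute a linear map while revealing almost nothing else.

**Lemma 4.4.** *Let $q,d=O(n)$. There is a vocabulary with $d$ designated head words, using $\mathrm{poly}(n)$ objects and predicates, and a sentence $x_B$ of $O(n^2)$ words for each $B\in\mathbb F_2^{q\times d}$, with the following properties. Head $j$ draws its predicate according to an input bit $\rho_j$, which can be read from that predicate. All other words have fixed distributions. For every $B$ and $\rho$:*

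1. *the denotation of $x_B$ is within total variation $O(n^{-2})$ of a distribution $\mathrm{Sim}(B,B\rho)$ that can be sampled in time $\mathrm{poly}(n)$;*
2. *from $x_B$ and its denotation, $B\rho$ can be recovered in time $\mathrm{poly}(n)$, with failure probability $O(n^{-2})$.*

The sentence will spell out a public key, and $B\rho$ will be a ciphertext. Training examples use keys that the learner cannot break. We then test the learner on a sentence whose keys we generated ourselves.

### 4.3 The cost of inference

The same tools separate inference from learning.

**Proposition 4.5.** *Suppose $\mathrm{LPN}_n$ is $2^{n^{\Omega(1)}}$-hard. There are smooth problems of size $M$, with known lexicon, on which sampling from $p_{\theta^*}(z\mid x,y)$ requires circuits of size $2^{M^{\Omega(1)}}$. This holds even if total variation error $0.05$ is allowed on average over examples $(x,y)$.*

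## 5 Related Work and Discussion

The model and the idea of relaxing supervision through projections come from Steinhardt and Liang [15]. We know of no earlier subexponential learning guarantee for this model with arbitrary predicates and stochastic lexicons. Our treatment of sentences follows smoothed analysis [14].

The closest inference-free algorithms concern OR and noisy-OR networks. Kearns et al. [9] learn distributions generated by OR gates of bounded fan-in. Halpern and Sontag [8] use the analogue of (1) to learn networks of known structure under a coupling condition, and Arora et al. [3] handle weights with random-like properties. These algorithms recover edges or weights, whereas our predicates are given. In exchange, we allow categorical latent variables and arbitrary overlap.

The principle behind Lemma 2.3, that logarithmically many coordinates determine a sparse measure, is known from population recovery [16] and mixtures of subcubes [5]. Population recovery takes polynomial time under independent noise of constant rate [6, 10]. The noise facing one of our words is the rest of the sentence, which is correlated and must itself be learned.

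Lemma 4.4 is an analogue, for intersection, of additive randomized encodings [4, 7]. Its proof borrows coset coding [11] and input-local encodings of linear maps [2]. The encryption scheme is a form of Alekhnovich's [1], and the identity we use for XOR shares appears in [12].

Several questions remain. Our lower bound uses $\alpha\to0$, so polynomial time may be possible for constant $\alpha$. Our algorithm uses quasi-polynomially many examples, and we have not analyzed it under misspecification. Finally, a factor of $\log\log M$ separates the two exponents.

## A Proofs for Section 2

*Proof of Proposition 2.2.* Given a set cover instance with budget $L$, let the predicates be the complements of its sets, and fix one sentence of $L$ distinct words. If a cover exists, some lexicon always produces $y=\emptyset$. Run the learner on such examples and sample predicates from its output. They form a cover with probability at least $3/4$, and we can check whether they do. □

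*Proof of Lemma 2.3.* We use induction on $r$. For $r=0$ there is at most one atom, so $\|h\|_1=|h[\emptyset]|\le\tau$.

For $r\ge1$, let $h_k$ be the image of $h$ under $Z\mapsto Z\cap[k]$. Split $h_k$ according to whether $k\in Z$, and view both parts as measures on subsets of $[k-1]$. They sum to $h_{k-1}$. One part, call it $g$, has fewer than $2^r$ atoms, and
$$\|h_k\|_1=\|g\|_1+\|h_{k-1}-g\|_1\le\|h_{k-1}\|_1+2\|g\|_1 .$$
The value $g[S]$ is either $h[S\cup\{k\}]$ or $h[S]-h[S\cup\{k\}]$. So $|g[S]|\le2\tau$ for $|S|\le r-1$, and by induction $\|g\|_1\le2(4N+1)^{r-1}\tau$. Summing over $k$ gives
$$\|h\|_1\le\tau+4N(4N+1)^{r-1}\tau\le(4N+1)^r\tau .\qquad\square$$

## B Proofs for Section 3

We use the following standard guarantee [13]. For convex $\Lambda$-Lipschitz losses on a convex set of diameter $D$, averaged projected stochastic gradient descent has expected excess loss at most $\Lambda D/\sqrt k$ after $k$ examples.

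### B.1 Fitting the relaxed supervision

*Proof of Lemma 3.1.* Optimize over $\ln u\in[-H,0]^V$, where $H=\ln(8L/\eta^2)$. The loss is convex and $L$-Lipschitz there. Write $F_*=F_{\theta^*[S]}$. Up to an additive constant, the expected loss is
$$\mathcal D(u)=\mathbb E_x\Big[F_u-F_*+F_*\ln\frac{F_*}{F_u}\Big]\overset{(a)}\ge\mathbb E_x\big(\sqrt{F_u}-\sqrt{F_*}\big)^2\overset{(b)}\ge\tfrac14\,\mathbb E_x(F_u-F_*)^2 .$$
Step (a) applies $\ln t\le t-1$ to $t=\sqrt{F_u/F_*}$, and (b) uses $F_u,F_*\le1$.

The feasible point $u_w=\max(\theta^*_w[S],e^{-H})$ has $0\le F_u-F_*\le Le^{-H}$, so its value of $\mathcal D$ is at most $\eta^2/8$. Run gradient descent to expected excess loss $\eta^2/8$. Then $\mathbb E(F_{u^S}-F_*)^2\le\eta^2$, and Jensen's inequality finishes the proof. □

### B.2 Isolating single words

*Proof of Lemma 3.2.* Fix $x^\circ$, and let $\mathcal E=\mathbb E[\,|F_u(x)-F_v(x)|\mid x^\circ]$. Consider a position holding the word $w$. Let $g_u,g_v$ be $G_u(x^\circ),G_v(x^\circ)$ with this position's factor omitted. Restricting the expectation to the event that the position is dropped, and then to the event that it is kept, gives
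$$\alpha|g_u-g_v|\le \mathcal E,\qquad(1-\alpha)|u_wg_u-v_wg_v|\le \mathcal E .$$
Hence $|u_w-v_w|\,g_v\le2\mathcal E/\alpha$, and so $G_v(x^\circ)\Delta_{u,v}(x^\circ)\le2\mathcal E/\alpha$.

Next, $\alpha+(1-\alpha)g\le g^{1/3}$ for $g\in[\alpha,1]$. By concavity it suffices to check the endpoints. At $g=\alpha$ the claim is $\alpha^2(2-\alpha)^3\le1$, which holds for $\alpha\le1/2$. Applying this to each factor of $G_v(x^\circ)$ shows that $\mathbb E[G_v(x)\mid x^\circ]\le G_v(x^\circ)^{1/3}$.

Since $\Delta_{u,v}(x)\le\Delta_{u,v}(x^\circ)\le1$, we obtain
$$\mathbb E[G_v(x)\Delta_{u,v}(x)\mid x^\circ]\le\big(G_v(x^\circ)\Delta_{u,v}(x^\circ)\big)^{1/3}\le(2\mathcal E/\alpha)^{1/3}.$$
Now average over $x^\circ$ and apply Jensen's inequality. □

*Proof of Lemma 3.3.* Let $h=q-p$. For $U\subseteq S$, inclusion–exclusion gives
$$h(\{Z:Z\cap S=U\})=\sum_{U\subseteq S'\subseteq S}(-1)^{|S'\setminus U|}\,h[S'].$$
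If $|S\setminus U|$ is odd, this is at most $-h[S]+2^s\tau$. Since $q\ge0$, it follows that $p(\{Z:Z\cap S=U\})\ge h[S]-2^s\tau$. There are $2^{s-1}$ such sets $U$, and none equals $S$. Summing over them gives $1-p[S]\ge2^{s-1}(h[S]-2^s\tau)$, which rearranges to the claim. □

### B.3 Recovering a lexicon

*Proof of Theorem 3.4.* Put $\tau=\omega^{r+1}$ and $\xi=\gamma^2\tau/8$, and note that $\alpha^T=\omega^{r+2\log(1/\alpha)}$. Abbreviate
$$G_S=G_{u^S}(x),\qquad G^*_S=G_{\theta^*[S]}(x),\qquad\Delta_S=\Delta_{u^S,\theta^*[S]}(x).$$
We will use two inequalities:
$$|G_S-G_S^*|\le L\Delta_S,\qquad G^*_S\ge\alpha^{\sum_i(1-\theta^*_{x_i}[S])}.\tag{3}$$
The first holds because all factors lie in $[0,1]$. The second holds because $1-(1-\alpha)t\ge\alpha^t$ on $[0,1]$.

**Step 1: the loss is small.** By Lemmas 3.1 and 3.2, for any $\eta'>0$ the first stage can ensure $\mathbb E[(G_S+G_S^*)\Delta_S]\le\eta'$ for all $S\in\mathcal S$. Its cost is polynomial in $|\mathcal S|,V,L,1/\alpha$ and $1/\eta'$.

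Consider (2) at $\theta^*$. The first sum has expectation at most $|\mathcal S|\eta'$. Each term of the second sum is at most $T$. By (3), such a term is nonzero only if $G^*_S>2\gamma$ and $G_S<\gamma$, which forces $G_S^*\Delta_S\ge\gamma^2/L$. Markov's inequality then gives
$$\mathbb E J(\theta^*;x)\le(|\mathcal S|+NTL/\gamma^2)\,\eta'.$$

Run the second stage to expected excess loss $\eta'$. By Markov's inequality again, the event
$$J(\hat\theta;x)+\sum_{S\in\mathcal S}(G_S+G^*_S)\Delta_S\le\xi\tag{4}$$
fails with probability at most $(2|\mathcal S|+1+NTL/\gamma^2)\eta'/\xi$. We can make this at most $\varepsilon/2$ with $\eta'=\omega^{O(\log(m/\alpha))}$.

We have $|\mathcal S|\le(N+1)^r$. The Lipschitz constant of $J$ is polynomial in $|\mathcal S|,L,m$, and the set of lexicons has diameter at most $\sqrt{2V}$. Both stages therefore meet the stated time bound. From now on, fix a training outcome and a sentence for which (4) holds.

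**Step 2: heavy sets are learned.** Call a set $S$ with $|S|\le r$ *heavy* if $G_S^*\ge\gamma/2$, and *light* otherwise. The empty set is heavy.

If $S$ is heavy and nonempty, then (4) gives $\Delta_S\le2\xi/\gamma$. Hence $G_S\ge\gamma/4$ by (3), and the bound on $J$ gives $\Delta_{\hat\theta[S],u^S}(x)\le4\xi/\gamma$. Therefore
$$|\hat\theta_{x_i}[S]-\theta^*_{x_i}[S]|\le6\xi/\gamma\le\tau\quad\text{for all positions $i$ and all heavy $S$.}\tag{5}$$

**Step 3: light sets are excluded.** Let $\theta^t=(1-t)\theta^*+t\hat\theta$ for $t\in[0,1]$. Fix a position $i$, and let $W=\bigcap_{l\ne i}z_l$ be drawn under $\theta^t$. We bound $\mathbb P[S\subseteq W]=\prod_{l\ne i}\theta^t_{x_l}[S]$ for each minimal light set $S$.

Suppose first that $|S|=1$. Then $G_S<\gamma$, since otherwise (3) and (4) would give $G_S^*\ge\gamma-L\xi/\gamma\ge\gamma/2$. The covering penalty is thus active, so $\sum_l(1-\hat\theta_{x_l}[S])\ge T-1$. The corresponding sum for $\theta^*$ is at least $T$ by (3). Interpolating and omitting position $i$, we get
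$$\mathbb P[S\subseteq W]\le e^{2-T}\le e^2\omega .$$

Suppose next that $|S|=s\ge2$. Let $\delta=2^{1-s}$, and choose $\chi\in(0,1]$ with $\alpha^\chi=\max(\alpha,\delta)$. Then
$$\begin{aligned}
\mathbb P[S\subseteq W]&\overset{(a)}\le\prod_{l\ne i}\big(\delta+(1-\delta)\theta^*_{x_l}[S]+2^s\tau\big)\\
&\overset{(b)}\le e\,2^s\prod_l\big(\delta+(1-\delta)\theta^*_{x_l}[S]\big)\\
&\overset{(c)}\le e\,2^s(G_S^*)^\chi\\
&\overset{(d)}\le e\,2^s\max(\alpha,\delta)^T\le e\,(2\omega)^s .
\end{aligned}$$
Step (a) is Lemma 3.3, which applies by (5) and the minimality of $S$. In (b), each factor of the new product is at least $\delta$, and $2^s\tau/\delta\le4^r\tau\le1/L$. Step (c) uses $\delta+(1-\delta)p\le(\alpha+(1-\alpha)p)^\chi$ on $[0,1]$, which holds at the endpoints and hence everywhere by concavity. Step (d) uses $G^*_S\le\alpha^T$, followed by $\alpha^T\le\omega^r$ and $\delta^T\le\omega^{2(s-1)}$.

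Since $N\omega\le1/100$, a union bound gives
$$\mathbb P[W\text{ contains a light set}]\le e^2N\omega+e\sum_{s\ge2}(2N\omega)^s\le8N\omega.\tag{6}$$

**Step 4: from words to sentences.** Let $h_i=\hat\theta_{x_i}-\theta^*_{x_i}$, and let $h_i^W$ be its image under $Z\mapsto Z\cap W$. This image has at most $m$ atoms and norm at most 2. It also satisfies $h_i^W[S]=h_i[S]$ for $S\subseteq W$. If $W$ contains no light set, then (5) and Lemma 2.3 give $\|h_i^W\|_1\le(4N+1)^r\tau\le\omega$.

By the product rule, $\frac d{dt}p_{\theta^t}(\cdot\mid x)=\sum_i\mathbb E_W[h_i^W]$, with $W$ drawn as in Step 3 for each $i$. Integrating over $t$ and using (6),
$$\|p_{\hat\theta}(\cdot\mid x)-p_{\theta^*}(\cdot\mid x)\|_1\le L(16N\omega+\omega)\le\varepsilon .$$
So the total variation distance is at most $\varepsilon/2$ whenever (4) holds. Since (4) fails with probability at most $\varepsilon/2$, the error is at most $\varepsilon$. □

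## C Proofs for Section 4

We let circuits toss coins of rational bias. Rounding the biases to $\mathrm{poly}(n)$ bits has no effect on our conclusions. When we specify a predicate on only some of the objects, it contains all the others.

### C.1 Hiding a word

*Proof of Lemma 4.3.* The objects are the $(c-1)$-element subsets of $[2c]$. For $U\subseteq[2c]$, let $\langle U\rangle$ be the set of objects that contain $U$. Then $\langle U\rangle\cap\langle U'\rangle=\langle U\cup U'\rangle$, and $\langle U\rangle$ is empty exactly when $|U|\ge c$.

Let $Z_0=\langle\{j\}\rangle$ for a uniform $j\in[2c]$. Let $Z_1$ be the full set or the empty set, with equal probability. Define a distribution $(p_0,\dots,p_{c-1})$ by
$$(c-k)\,p_k=(2c-k+1)\,p_{k-1},\qquad1\le k\le c-1 .$$
Since $p_k\ge2p_{k-1}$, we have $p_0\le2^{1-c}$. Draw $k$ from this distribution and a uniform $k$-subset $U$ of $[2c]$. Put $W=\langle U\rangle$ and $\beta=\mathbb I[k<c-1]$.

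For either value of $a$, a nonempty $Z_a\cap W$ has the form $\langle U'\rangle$, where $U'$ is uniform given its size. When $a=1$, size $k$ has probability $p_k/2$ for $0\le k\le c-1$. When $a=0$, size $0$ never occurs, and size $k\ge1$ has probability
$$\frac{k\,p_k+(2c-k+1)\,p_{k-1}}{2c}=\frac{p_k}2 .$$
The total variation distance is therefore $p_0/2\le2^{-c}$.

For the second claim, write $p=p_{c-1}$. The mean is $\frac p2-\frac{1-p}2$ for $a=1$, and $p\frac{c-1}{2c}-(1-p)$ for $a=0$. The difference is $\frac p{2c}+\frac{1-p}2\ge\frac1{2c}$. □

### C.2 Computing with intersections

We first show how two words can reveal the sum of their bits and almost nothing more.

**Lemma C.1.** *For all large $\ell$ there are distributions $\mu_0,\mu_1$ on subsets of $O(\ell)$ objects, with disjoint supports, such that $\mathrm{TV}(\mu_0*\mu_0,\mu_1*\mu_1)\le2^{-\ell}$. Moreover, $a\oplus b$ can be decoded from a sample of $\mu_a*\mu_b$ with error at most $2^{-\ell}$. Sampling and decoding take time $2^{O(\ell)}$.*

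*Proof.* We begin with a construction of constant size. Let $\kappa=2^{-40}$ and $D=2^{42}$, and take $4D^3$ objects. Let $\lambda_a$ remove a uniform set of $2X+a$ objects, where $X$ is uniform on $\{0,\dots,D-1\}$.

Two removed sets overlap with probability at most $1/D$. So $\lambda_a*\lambda_b$ is within $1/D$ of removing a uniform set of size $2(X+X')+a+b$, and the parity of the number removed is $a\oplus b$ except with probability at most $\kappa$. Shifting $X+X'$ by one changes its law by at most $1/D$, so $\mathrm{TV}(\lambda_0*\lambda_0,\lambda_1*\lambda_1)\le3/D\le\kappa$. Since also $\lambda_0*\lambda_1=\lambda_1*\lambda_0$, there are distributions $P_0,P_1,P'_{a,b}$ with
$$\lambda_a*\lambda_b=(1-\kappa)P_{a\oplus b}+\kappa P'_{a,b}.\tag{7}$$

To amplify, choose a binary linear code $C$ of length $\ell$ and distance above $\ell/10$, with a codimension-one subcode $C_0$ of dual distance above $\ell/20$. Such a pair exists. Take $\lfloor\ell/2\rfloor+1$ random generators for $C$, and omit the last one for $C_0$. The two requirements fail with probabilities at most $2^{\ell/2+1}2^{-0.53\ell}$ and $2^{0.29\ell}2^{1-\ell/2}$, respectively.

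Put $C_1=C\setminus C_0$. To sample $\mu_a$, draw a uniform $\mathbf c\in C_a$ and apply $\lambda_{\mathbf c_i}$ independently on the $i$th of $\ell$ disjoint groups of objects. A sample determines $\mathbf c$, so the two supports are disjoint.

Among $\ell$ independent events of probability at most $\kappa$, more than $\ell/20$ occur with probability at most $2^\ell\kappa^{\ell/20}=2^{-\ell}$. Except with this probability, the observed parities are within distance $\ell/20$ of $\mathbf c\oplus\mathbf c'\in C_{a\oplus b}$. Nearest-codeword decoding then returns $a\oplus b$.

For the total variation bound, condition on the set $I$ of groups that use the second component of (7). The output law then depends only on $\mathbf c\oplus\mathbf c'$ and $\mathbf c_I$. If $|I|\le\ell/20$, the dual distance implies that $C_0$ projects onto $\mathbb F_2^I$, so some $\mathbf g\in C_1$ vanishes on $I$. Adding $\mathbf g$ to both codewords is a bijection from $C_0^2$ to $C_1^2$ that preserves $\mathbf c\oplus\mathbf c'$ and $\mathbf c_I$. The two conditional laws therefore agree, and $|I|>\ell/20$ has probability at most $2^{-\ell}$. □

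*Proof of Lemma 4.4.* The sentence $x_B$ contains the $d$ heads, a cell word $(i,j,B_{ij})$ for every entry of $B$, and two end words for every row. Join these words into paths. Column $j$ runs from head $j$ down through its cells. Row $i$ runs from one end word through its cells to the other.

Each edge receives its own copy of the objects of Lemma C.1, with $\ell=\lceil4\log n\rceil$. Each endpoint supplies a bit $a$ to the edge and acts on its objects by an independent draw from $\mu_a$. The *label* of an edge is the sum of its two bits. The bits are chosen as follows.

- Head $j$ supplies $\rho_j$, and end words supply $0$.
- Cell $(i,j)$ draws uniform bits $\sigma_{ij},\sigma'_{ij}$. It supplies $\sigma_{ij}$ to its vertical edges, $\sigma'_{ij}$ to its left edge, and $\sigma'_{ij}+B_{ij}\sigma_{ij}$ to its right edge.

Every word meets at most four edges, so it uses $2^{O(\ell)}=\mathrm{poly}(n)$ predicates.

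Fix $B$ and $\rho$. The vertical labels, together with the first $d$ labels of each row, are a triangular bijective function of $(\sigma,\sigma')$. They are therefore uniform. Let $v_{ij}$ be the label just above cell $(i,j)$. The $d+1$ labels of row $i$ sum to
$$\sum_jB_{ij}\sigma_{ij}=(B\rho)_i+\sum_jB_{ij}(v_{1j}+\dots+v_{ij}).$$
Thus the labels determine $B\rho$, and their joint law can be sampled from $B$ and $B\rho$ alone.

Let $\mathrm{Sim}$ sample the labels, and then draw from $\mu_0*\mu_a$ on each edge with label $a$. Both claims follow from Lemma C.1 by summing its errors over the $O(n^2)$ edges. □

### C.3 The lower bounds

**Encryption.** Draw a uniform $A_0\in\mathbb F_2^{2n\times n}$ and a secret key $\mathbf k\sim\mathrm{Ber}(\nu)^{2n}$. The public key $A$ is $A_0$ with the row $\mathbf k^\top A_0$ appended. A bit $\beta$ is encrypted as $A\mathbf s+\mathbf e$ with $\beta$ added to the last coordinate. The ciphertext has the form $B\rho$, where $\rho=(\beta,\mathbf s,\mathbf e)$ and $B$ is determined by $A$.

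To decrypt, take the inner product with $(\mathbf k,1)$. The decryption error is independent of $\beta$ and has probability at most $2n\nu^2+\nu\le1/4$.

If $\mathrm{LPN}_n$ is $t$-hard, then circuits of size $t-\mathrm{poly}(n)$ distinguish $(A,A\mathbf s+\mathbf e)$ from uniform with advantage at most
$$2/t+2^{-\Omega(n)}.\tag{8}$$
To see this, take the first $2n$ rows $(A',\mathbf v)$ of an LPN challenge. Except with probability $2^{-n}$, the matrix $A'$ has rank $n$. Let the columns of $A_0$ be a random basis of its left kernel, so that $A_0$ is uniform among matrices of full rank. Then $\mathbf v^\top A_0$ has the law of $\mathbf k^\top A_0$ in the LPN case, and is uniform otherwise. One use of the assumption thus replaces $A$ by a uniform matrix. A second use replaces $A\mathbf s+\mathbf e$ by a uniform vector.

*Proof of Theorem 4.1.* Let $c=\lceil2\log n\rceil$.

**Construction.** A *module* has the objects of Lemma 4.3, which we call its mask, together with the words and objects of Lemma 4.4 for the encryption map. The head for $\beta$ draws $(W,\beta)$ as in Lemma 4.3, acts as $W$ on the mask, and uses $\beta$ as its input bit. The other heads draw the bits of $\mathbf s$ and $\mathbf e$. The module's sentence is $x_B$ for a fresh public key. Its lexicon does not depend on that key.

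A *block* consists of $K$ modules and one secret word. Under $\theta^b$, the secret word draws uniform bits $a_1,\dots,a_K$ subject to $\bigoplus_ja_j=b$. It then acts on mask $j$ by an independent draw from $\zeta_{a_j}$. It uses at most $(4c)^K$ predicates.

The full problem consists of $R=100(16c)^{2K}$ independent blocks, all with the same $b$. Different modules and blocks use disjoint words and objects. We concatenate all the words and drop each with probability $\alpha=n^{-4}$. Since $K\ge\log n/\log\log n$, the size is $M\le(\log n)^{O(K)}=n^{o(K)}$.

Let $Y_a$ be the joint law of one module's observed sentence and denotation, when its mask is also intersected with a draw from $\zeta_a$. Let $O_b$ be the law of one block's observation. The laws $O_0$ and $O_1$ agree where the secret word is dropped. Where it is kept,
$$O_0-O_1=(1-\alpha)\,2^{1-K}\,(Y_0-Y_1)^{\otimes K}.\tag{9}$$

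**The secret keys reveal $b$.** In a module, decode the ciphertext and decrypt it to a bit $\beta'$. Set
$$f=(-1)^{\beta'}\,\mathbb I[y\text{ meets the mask}],$$
or $f=0$ if any word of the module was dropped. Dropping and decoding failures have probability $O(n^{-2})$. Decryption errors multiply both means in Lemma 4.3 by a common factor of at least $1/2$. So the means of $f$ for $a=0$ and $a=1$ differ by at least $1/(4c)-O(n^{-2})\ge1/(8c)$.

For each block, multiply its $K$ values of $f$, using $0$ if the secret word was dropped. The identity (9) also holds with the secret keys included in the observations. The means of this product under the two lexicons therefore differ by at least $(16c)^{-K}$. By Hoeffding's inequality, thresholding its average over the $R$ blocks recovers $b$ with probability at least $0.99$. This test has size $\mathrm{poly}(M)$.

Given $x$, the secret keys are independent of $y$, and their law does not depend on $b$. An unbounded observer can resample them from this conditional law and run the test. This proves the first claim.

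**Without the keys, $b$ is hidden.** Obtain $\hat Y_a$ from $Y_a$ by dropping no words and generating the edge objects from $\mathrm{Sim}(B,B\rho)$. Obtain $\tilde Y_a$ from $\hat Y_a$ by replacing the public key and ciphertext with independent uniform ones. Then $Y_0-Y_1=\Phi+\Psi$, where
$$\begin{aligned}\Phi&=(Y_0-\hat Y_0)-(Y_1-\hat Y_1)+(\tilde Y_0-\tilde Y_1),\\ \Psi&=(\hat Y_0-\tilde Y_0)-(\hat Y_1-\tilde Y_1).\end{aligned}$$
The first two differences in $\Phi$ have norm $O(n^{-2})$, by Lemma 4.4 and the choice of $\alpha$. So does the third, by Lemma 4.3, since under $\tilde Y_a$ the mask is independent of everything else. Hence $\|\Phi\|_1\le1/n$. Now telescope:
$$(Y_0-Y_1)^{\otimes K}=\Phi^{\otimes K}+\sum_{j=1}^K\Phi^{\otimes(j-1)}\otimes\Psi\otimes(Y_0-Y_1)^{\otimes(K-j)}.$$

Integrate the acceptance probability of a circuit of size $n^K$ against this identity. The first term contributes at most $n^{-K}$. Each remaining term expands into at most $6^K$ signed products. In each product, one factor is $\hat Y_a-\tilde Y_a$, and the others are distributions that can be sampled in time $\mathrm{poly}(n)$.

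Given a challenge $(A,\mathbf v)$ for (8), we can sample that one factor as follows. Draw $(W,\beta)$ and $Z_a$, add $\beta$ to the last coordinate of $\mathbf v$, and run $\mathrm{Sim}$. This yields $\hat Y_a$ on a real challenge and $\tilde Y_a$ on a uniform one. Each product thus contributes at most $3n^{-2K}$, where we use $K\le\sqrt n$ to absorb the term $2^{-\Omega(n)}$. By (9), the circuit distinguishes $O_0$ from $O_1$ with advantage at most
$$n^{-K}+3K6^Kn^{-2K}\le2n^{-K}.\tag{10}$$

**A predictor would reveal $b$.** Suppose a predictor of size $n^{K/2}$ has error at most $1/4$ under both lexicons. Given training examples, generate a fresh sentence together with its secret keys. Ask the predictor for its denotation, and run the test above. The test's input is within total variation $1/4$ of its true law, so it returns $b$ with probability at least $0.74$. This distinguishes the two training distributions with advantage at least $0.48$.

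The training set consists of at most $Rn^{K/2}$ independent blocks. A hybrid argument over these blocks uses circuits of size $n^{K/2}\,\mathrm{poly}(M)\le n^K$. By (10), the advantage is at most $2Rn^{-K/2}=o(1)$, a contradiction. □

*Proof of Proposition 4.5.* Use a single module with no mask, a uniform bit $\beta$, and $\alpha=n^{-4}$. Its size is $M=\mathrm{poly}(n)$.

With the secret key, we recover $\beta$ with probability at least $3/4-O(n^{-2})\ge0.7$. The key is independent of $(\beta,y)$ given $x$, so the Bayes rule based on $(x,y)$ does at least as well. Writing $\pi=\mathbb P[\beta=1\mid x,y]$, we get $\mathbb E|2\pi-1|\ge0.4$.

A posterior sample of $z$ determines a value of $\beta$. This value agrees with the true one with probability
$$\tfrac12+\tfrac12\,\mathbb E(2\pi-1)^2\ge0.58 .$$
A sampler with average error $0.05$ therefore guesses $\beta$ with probability at least $0.53$.

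On the other hand, Lemma 4.4 and (8) show that $(\beta,x,y)$ is indistinguishable from a triple in which $(x,y)$ is independent of $\beta$. Circuits of size $t-\mathrm{poly}(n)$ thus guess $\beta$ with probability at most $\frac12+2/t+O(n^{-2})$. Taking $t=2^{n^{\Omega(1)}}$ completes the proof. □
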